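# DISCRETIZATION BIAS CAN BREAK THE CURSE OF DIMENSIONALITY FOR LIPSCHITZ FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact flow of the *Empirical Velocity Field (EVF)* returns the training data, and it has been proposed that solver error is what turns this flow into a generator. We ask whether this can happen in high dimension, where training points have no close neighbors to average. We take a Gaussian prior, a fixed per-coordinate accuracy $\varepsilon$, and light-tailed targets on $\mathbb R^D$ with mean $O(\sqrt D)$ whose population velocity field is one-sided $L$-Lipschitz. We construct a randomized explicit solver with data-independent coefficients and *a number of field evaluations independent of $D$*. Run on the unmodified EVF of polynomially many samples, it returns what the *population* flow would produce from the same seed, up to root mean square error $2\varepsilon\sqrt D$. The degree of the polynomial depends only on $L$ and $\varepsilon$. We also identify what ordinary solvers lack: *gain*, the total weight that the output places on evaluations of the denoiser. For small fixed $\varepsilon$, gain $\sqrt D$ is necessary and sufficient for polynomial sample size, up to logarithmic factors. Solvers of bounded gain, including the Euler and midpoint methods, need exponentially many samples even for a Gaussian target.

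## 1 INTRODUCTION

A flow model that minimizes its training loss exactly does not generalize. The minimizer is the Empirical Velocity Field (EVF), whose flow carries the prior onto the training set. Anonymous (2026) observed that a *discretized* EVF flow can nevertheless produce new points close to the data manifold. They argued that solver bias is the source of generalization in flow matching, and suggested designing solvers for this bias.

Their mechanism is local: the last Euler step averages nearby training points. In high intrinsic dimension, nearby training points exist only if the sample size is exponential. Can a solver, with no help from a network, generalize in this regime?

We show that a suitably designed solver can, for every target whose population flow satisfies a standard Lipschitz condition and mild moment conditions. The solver only evaluates the field, draws Gaussian noise, and forms linear combinations with coefficients fixed in advance. Given the population field, it approximates the population flow. Given the EVF, it *still approximates the population flow*. Its error as an integrator of the EVF is therefore, up to the prescribed accuracy, the displacement from a memorized sample to a fresh one.

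We make three contributions:

1. We prove a barrier for solvers of small *gain*. It holds for any number of steps and any time grid, and it shows that the Euler and midpoint methods need $e^{\Omega(D)}$ samples on a flat Gaussian target (Theorem 1).
2. For fixed Lipschitz constant and per-coordinate accuracy, we construct a solver that recovers the population flow map from polynomially many samples, using a dimension-free number of EVF evaluations (Theorem 2). Its outputs are, to the same accuracy, as novel as held-out data (Corollary 1).
3. We show that the two results meet. The smallest gain that permits polynomial sample size is $D^{1/2+o(1)}$ (Corollary 2).

These results concern what discretization can and cannot do. Our solver has very large constants, and we do not propose it as a practical sampler.

### 1.1 RELATED WORK

The collapse of exact empirical dynamics in high dimension was analyzed by Biroli et al. (2024). Training-free generators usually avoid it by changing the field, through smoothing (Scarvelis et al., 2023), moment constraints (Yao & Paulin, 2026), or locality (Kamb & Ganguli, 2025). Anonymous (2026) leave the field unchanged and prove a projection property of one Euler step, without a bound on the distance to the target law. We know of no earlier polynomial-sample guarantee for a solver run on the unmodified EVF when the intrinsic dimension grows. Our solver class is that of Shaul et al. (2024), with injected noise allowed.

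Statistical analyses of trained flows give Wasserstein rates such as $n^{-1/(D+5)}$ (Gao et al., 2024), or nearly $n^{-1/d}$ in intrinsic dimension $d$ (Chakraborty et al., 2026). We instead fix the error per coordinate and let the dimension grow. In this regime, arXiv:2612.27425 shows under Lipschitz conditions on the score that low-degree moments control the Wasserstein distance. We therefore do not claim polynomial-sample learnability by *some* estimator as new, and we do not optimize its exponent. Our contribution is that discretization alone achieves it, seed by seed. The solver reads only $O(D)$ numbers from the field, fewer than the entries of a covariance matrix when $D$ is large.

Our proof borrows several ideas. The monotonicity of the Rayleigh quotient along the heat flow is due to Klartag & Putterman (2021). Its use for dimension-free polynomial approximation under strongly log-concave measures appears in arXiv:2612.44755, and Lemma 1 is a version of that idea for our class. Derivative bounds for heat-flow transport maps go back to Kim & Milman (2012), and the third-moment estimate we use is familiar from stochastic localization (Eldan, 2013). We also use tree expansions of solvers (Butcher, 1963), random trace estimation (Hutchinson, 1989), and the method of bounding a tensor network by ordering it as a product of operators (Mingo & Speicher, 2012).

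## 2 THE EMPIRICAL VELOCITY FIELD AND LINEAR SOLVERS

### 2.1 BACKGROUND: THE FIELD AND ITS DENOISER

Let $Z\sim N(0,I_D)$ and $Y\sim P$ be independent, and put $X_t=(1-t)Z+tY$. Flow matching (Lipman et al., 2023) uses the ODE

$$\dot x=v(t,x),\qquad v(t,x)=\frac{m(t,x)-x}{1-t},\qquad m(t,x)=\mathbb E[Y\mid X_t=x].\tag{1}$$

The *denoiser* $m$ is a tilted mean:

$$m(t,x)=M\Big(\frac{tx}{(1-t)^2},\frac{t^2}{(1-t)^2}\Big),\qquad M(\theta,\lambda)=\frac{\mathbb E\,Ye^{\theta\cdot Y-\lambda|Y|^2/2}}{\mathbb E\,e^{\theta\cdot Y-\lambda|Y|^2/2}}.\tag{2}$$

Let $S_{\rm train}=\{y_1,\dots,y_n\}$ be an i.i.d. sample from $P$, with empirical measure $\mathbb P_n$. Replacing $P$ by $\mathbb P_n$ gives $v_{\rm EVF}$, $m_{\rm EVF}$ and $\widehat M$. Every value of $m_{\rm EVF}$ is a convex combination of training points.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. For a generated sample $\widehat Y$, we write $\widehat P$ for its law given the training set.

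### 2.2 LINEAR SOLVERS AND THEIR GAIN

Let $Z_0=Z$ be the seed, and let $Z_1,\dots,Z_N$ be further independent standard Gaussian vectors. A *linear solver with $N$ evaluations* computes

$$x_i=\sum_{l=0}^N g_{il}Z_l+\sum_{j<i}a_{ij}\,m(t_j,x_j),\qquad i=1,\dots,N+1,\tag{3}$$

and outputs $\widehat Y=x_{N+1}$. The times $t_j\in[0,1)$ and the scalars $g_{il},a_{ij}$ are fixed in advance. Since $m=x+(1-t)v$, using $v$ in place of $m$ defines the same class. It contains the explicit Runge–Kutta and multistep methods on fixed grids, whenever they avoid evaluating the field at $t=1$.

The *gain* of the solver is

$$B=\sum_{j=1}^N|a_{N+1,j}|.$$

On any grid ending at $t=1$, Euler's method outputs its last denoiser value, so $B=1$. The midpoint method outputs $2m(t_N,x_N)-m(t_{N-1},x_{N-1})$, so $B=3$.

### 2.3 TARGETS WITH A LIPSCHITZ FLOW

For $L\ge1$ and $0<\varepsilon\le1/2$, let $\mathcal C_D(L,\varepsilon)$ be the set of laws $P$ on $\mathbb R^D$ such that:

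- (i) $\mathbb Ee^{c|Y|^2}<\infty$ for some $c>0$, and $|\mathbb EY|\le L\sqrt D$.
- (ii) $\nabla_xv(t,x)\preceq LI$ for all $x$ and all $0\le t\le1-\varepsilon/4$.

Condition (ii) concerns only the population field. It can be checked from

$$\nabla_xv(t,x)=\frac{t}{(1-t)^3}\operatorname{Cov}(Y\mid X_t=x)-\frac{I}{1-t}.\tag{4}$$

A centered 1-strongly log-concave law on a subspace belongs to the class with $L=1$. Indeed, the Brascamp–Lieb inequality bounds (4) by $(2t-1)/(t^2+(1-t)^2)\le1$.

If the conditional covariances are at most $\beta I$ with $\beta\ge1$, then (ii) holds with $L=64\beta/\varepsilon^3$. This covers every rotation of a product of laws on $[-1,1]$, and every Ising model whose covariance is at most $\beta I$ under all external fields. Targets may thus be discrete, have exponentially many modes, and have no structure in the given coordinates.

By (ii) and (4), $v$ is globally Lipschitz in $x$ for $t\le1-\varepsilon/4$. On this interval its flow $\Phi_t$ sends $Z$ to the law of $X_t$, and the forward flow between any two times is $e^L$-Lipschitz. We define the *population generator*

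$$T(z)=\tau^{-1}\Phi_\tau(z),\qquad \tau=1/(1+\varepsilon).$$

Then $T(Z)$ has the law of $Y+\varepsilon Z$.

## 3 DISCRETIZATION BIAS IN HIGH DIMENSION

### 3.1 SMALL GAIN: AN EXPONENTIAL BARRIER

A fresh high-dimensional sample is almost orthogonal to every training point. A combination of training points with small total weight cannot correlate with it.

**Theorem 1 (Gain Barrier).** Let $P$ be centered and supported on a linear subspace of dimension at most $D/2$, with $\mathbb Ee^{\theta\cdot Y}\le e^{|\theta|^2/2}$ for all $\theta$. Suppose that

$$\widehat Y=\sigma G+\sum_{i=1}^n\beta_iy_i,\qquad \sum_i|\beta_i|\le B,$$

where $\sigma\ge0$ is a constant, $G\sim N(0,I_D)$ is independent of the training set, and the $\beta_i$ are arbitrary random variables. Then

$$\mathbb E\,W_2(\widehat P,P)\ge\tfrac12\Big(\|Y\|_2-B\sqrt{2\log(2n)}\Big).$$

See Appendix A for the proof. Every linear solver of gain $B$ run on the EVF has this form. So do the exact EVF flow stopped at any time (in law) and the Euler-1 generator of Anonymous (2026), both with $B\le1$.

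For a standard Gaussian on a subspace of dimension $d\le D/2$, we have $\|Y\|_2=\sqrt d$. The barrier says nothing when $d$ is small compared with $\log n$, which is where local averaging works. When $d$ is proportional to $D$, a solver of bounded gain needs exponentially many samples to reach small per-coordinate error.

### 3.2 LARGE GAIN: RECOVERING THE POPULATION FLOW

Our main result shows that the obstruction disappears once the gain slightly exceeds $\sqrt D$.

**Theorem 2 (Generalization by Discretization).** Fix $L\ge1$ and $0<\varepsilon\le1/2$. There are constants $N$, $C$ and $K\le(e^L/\varepsilon)^{C_0}$, depending only on $(L,\varepsilon)$ and with $C_0$ absolute, such that the following holds.

For every $D$ there is a linear solver with $N$ evaluations, coefficients bounded by $(2D)^C$, and gain

$$B\le C\sqrt D\,\big(1+\log D\big)^C,$$

whose output on the EVF satisfies

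$$\big\|\widehat Y-T(Z)\big\|_2\le2\varepsilon\sqrt D\tag{5}$$

for every $P\in\mathcal C_D(L,\varepsilon)$ and every $n\ge CD^K$. The expectation is over the training set, the seed, and the solver's noise. The same solver also satisfies (5) when run on the population field.

The proof occupies Appendices B–D. The last assertion is the sense in which the scheme is an ODE solver: it integrates (1) accurately for every target in the class. We do not claim that it is accurate for arbitrary ODEs.

Because $T(Z)$ does not depend on the training set, (5) controls sample quality and novelty together.

**Corollary 1 (Fidelity and Novelty).** In the setting of Theorem 2, $\widehat Y$ can be coupled with a sample $Y'\sim P$, independent of the training set, so that $\|\widehat Y-Y'\|_2\le3\varepsilon\sqrt D$. In particular,

$$\mathbb E\,W_2^2(\widehat P,P)\le9\varepsilon^2D,\qquad \big\|\operatorname{dist}(\widehat Y,S_{\rm train})-\operatorname{dist}(Y',S_{\rm train})\big\|_2\le3\varepsilon\sqrt D.$$

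**Corollary 2 (Gain Threshold).** Fix $L\ge1$ and $0<\varepsilon\le1/20$, and let $D\ge2$. Let $B^*(D,n)$ be the infimum of the gains of linear solvers, with any number of evaluations, that achieve $\mathbb EW_2(\widehat P,P)\le3\varepsilon\sqrt D$ on the EVF for all $P\in\mathcal C_D(L,\varepsilon)$. Then

$$B^*(D,n)\ge\sqrt{\frac{D}{32\log(2n)}}\ \text{ for all }n,\qquad B^*(D,n)\le C\sqrt D\,(1+\log D)^C\ \text{ for }n\ge CD^K.$$

Both corollaries are proved in Appendix E. Gain $D^{1/2-\alpha}$ therefore requires $n\ge\frac12\exp(D^{2\alpha}/32)$, while gain $D^{1/2+o(1)}$ permits polynomial $n$.

### 3.3 HOW THE SOLVER WORKS

Near $t=1$, the EVF is dominated by single training points. Near $t=0$, it averages over all of them. Let $\kappa_j$ be the $j$-th cumulant tensor of $P$, so that $\kappa_1=\mathbb EY$ and $\kappa_2=\Sigma$ is the covariance. By (2),

$$\nabla_\theta^jM(0,0)[u_1,\dots,u_j]=\kappa_{j+1}[u_1,\dots,u_j]\in\mathbb R^D.\tag{6}$$

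A linear solver can approximate (6) by a finite difference of $2^j$ evaluations at a small time. On the EVF it obtains the empirical cumulants, which are accurate with polynomially many samples.

Call a *tree polynomial* any expression built from $Z_0,Z_1,\dots$ by finitely many real linear combinations and operations (6) with $j\ge1$. The main step is to show that one such expression works for all dimensions and all targets.

**Proposition 1 (Universal Tree Expansion).** There are an integer $k\le(e^L/\varepsilon)^{C_0}$ and a tree polynomial $W$, using cumulants of order at most $2k$, whose form and coefficients depend only on $(L,\varepsilon)$, with the following properties. For every $D$ and every $P\in\mathcal C_D(L,\varepsilon)$,

$$\|\kappa_1+\Sigma W-T(Z)\|_2\le\tfrac32\varepsilon\sqrt D,\qquad\|W\|_2\le C\sqrt D.\tag{7}$$

If $\widehat W$ is the same expression in the cumulants of $\mathbb P_n$, then for $n\ge D^{2k}$ and $p\ge2$,

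$$\|\widehat W-W\|_p\le C_p\,D^{k+1/2}/\sqrt n.\tag{8}$$

Here $C$ and $C_p$ do not depend on $D$, $n$ or $P$.

The solver computes a finite-difference version $\widetilde W$ of $\widehat W$ and outputs

$$\widehat Y=\widehat M(0,\delta)+\frac{\widehat M(h\widetilde W,\delta)-\widehat M(0,\delta)}{h},\tag{9}$$

with $\delta$ tiny and $h$ slightly below $D^{-1/2}$. This last step slightly reweights the whole training set and then magnifies the resulting change in its mean. The magnification is the gain that Theorem 1 requires.

## 4 CONCLUSION

Whether discretization bias generalizes in high dimension depends on the solver. Methods of bounded gain need exponentially many samples even for a flat Gaussian. With gain about $\sqrt D$, one data-independent solver recovers every flow in our Lipschitz class to fixed per-coordinate accuracy, from polynomially many samples and a dimension-free number of EVF evaluations.

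The construction uses injected noise and exact arithmetic. Its inner coefficients are much larger than its gain, and its number of evaluations is a very large function of $L$ and $1/\varepsilon$. We leave open whether a deterministic solver can achieve the same guarantee. Our results do not identify the mechanism at work in trained networks.

## A PROOF OF THEOREM 1 (GAIN BARRIER)

Let $d\le D/2$ be the dimension of the subspace, and put $\ell=\|Y\|_2$. We may assume $\ell>0$. Condition on the training set, put $w=W_2(\widehat P,P)$, and couple $Y\sim P$ optimally with $\widehat Y$.

The component of $\widehat Y-Y$ normal to the subspace equals that of $\sigma G$. Hence $w\ge\sigma\sqrt{D-d}\ge\sigma\sqrt d$. By Cauchy–Schwarz,

$$\ell^2=\mathbb E\langle Y-\widehat Y,Y\rangle+\sigma\mathbb E\langle G,Y\rangle+\mathbb E\sum_i\beta_i\langle y_i,Y\rangle\le w\ell+\sigma\sqrt d\,\ell+B\int\max_i|\langle y_i,y\rangle|\,dP(y).$$

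Now average over the training set. For fixed $y$, the sub-Gaussian maximal inequality gives $\mathbb E\max_i|\langle y_i,y\rangle|\le|y|\sqrt{2\log(2n)}$. Thus $\ell^2\le2\ell\,\mathbb Ew+B\ell\sqrt{2\log(2n)}$. $\square$

## B A POLYNOMIAL APPROXIMATION OF THE POPULATION FLOW

Fix $P\in\mathcal C_D(L,\varepsilon)$. From now on, $C$ denotes a constant depending only on $(L,\varepsilon)$, and $C_p$ may also depend on $p$. In this appendix, $x\lesssim y$ means $x\le(e^L/\varepsilon)^cy$ for an absolute constant $c$.

We use four standard facts (Bakry et al., 2014; Janson, 1997; Ledoux & Talagrand, 1991).

- **(F1)** An $\ell$-Lipschitz image of $N(0,I)$ has Poincaré constant at most $\ell^2$ and centered Laplace transform at most $e^{\ell^2|\theta|^2/2}$.
- **(F2)** A density $e^{-V}$ with $\nabla^2V\succeq\alpha I$, $\alpha>0$, has Poincaré constant at most $1/\alpha$.
- **(F3)** A vector-valued polynomial $U$ of degree $\ell$ in Gaussian variables satisfies $\|U\|_p\le p^{\ell/2}\|U\|_2$ for $p\ge2$.
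- **(F4)** For centered i.i.d. vectors in any Euclidean space and $p\ge2$, $\|n^{-1}\sum_iU_i\|_p\le C_pn^{-1/2}\|U_1\|_p$.

The law of $Y+Z$ is that of $2\Phi_{1/2}(Z)$. With $S=4e^{2L}$, (F1) shows that it has Poincaré constant at most $S$, and that

$$\mathbb Ee^{\theta\cdot(Y-\kappa_1)}\le e^{S|\theta|^2/2},\qquad\Sigma\preceq SI,\qquad\mathbb Ee^{|Y-\kappa_1|^2/(4SD)}\le2.\tag{10}$$

The last bound follows by averaging the first over $\theta\sim N(0,I/(2SD))$.

### B.1 HEAT-FLOW COORDINATES

Let $Y_s$ be $Y$ plus an independent standard Brownian motion at time $s$, and let $\mu_s=e^{-V_s}dx$ be its law. Put

$$t_s=\frac1{1+\sqrt s},\qquad a=\varepsilon^2,\qquad b=\Big(\frac{200e^{2L}}{\varepsilon}\Big)^2,\qquad\mathcal L_s=\Delta-\nabla V_s\cdot\nabla.$$

Then $t_a=\tau$, and $t_s\le1-\varepsilon/4$ for $s\ge a/4$.

Tweedie's formula gives $v(t,tx)=x-(1-t)t^{-2}\nabla V_s(x)$ at $t=t_s$. Hence $x_s=\Phi_{t_s}(z)/t_s$ solves $\dot x_s=\frac12\nabla V_s(x_s)$. For $s\ge a/4$, condition (ii) and (4) become

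$$\rho(s)I\preceq\nabla^2V_s\preceq\frac Is,\qquad\rho(s)=\frac{t_s^2(1-Lt_s)}{1-t_s}\ge-\frac L{\sqrt s}.\tag{11}$$

Changing variables from $s$ to $t_s$ gives, for $u\ge s$,

$$\exp\Big(-\int_s^u\rho\Big)=e^{2L(t_s-t_u)}\frac{t_u^2}{t_s^2}\le e^{2L}\frac{t_u^2}{t_s^2}.\tag{12}$$

We also use the integrated Bochner formula

$$\|\mathcal L_sg\|_{\mu_s}^2=\int\Big(|\nabla^2g|^2+\nabla^2V_s[\nabla g,\nabla g]\Big)d\mu_s,\tag{13}$$

where $\|\cdot\|_{\mu_s}$ is the norm of $L^2(\mu_s)$.

All functions differentiated below have derivatives of polynomial growth, locally uniformly in time. For conditional expectations and for $V_s$, these derivatives are polynomials in $x$ and in conditional moments. Moreover, $\mathbb E[|Y_s-x|^p\mid Y_u=x]\le\mathbb E|Y_s-x|^p$ for $u>s\ge0$, because the likelihood decreases in $|Y_s-x|$. For the flow, the property follows from the variational equations and (11). Since $\mu_s$ has Gaussian tails, differentiation under the integral and integration by parts are justified.

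### B.2 DIMENSION-FREE APPROXIMATION

**Lemma 1 (Decay of High Degrees).** Let $s\ge a$. Let $g$ be continuous, of polynomial growth, and orthogonal in $L^2(\mu_s)$ to all polynomials of degree at most $k$. Put $g_u(x)=\mathbb E[g(Y_s)\mid Y_u=x]$. Then, for $u>s$,

$$\|g_u\|_{\mu_u}^2\le\exp\Big(-ke^{-2L}\int_s^ut_w^2\,dw\Big)\|g\|_{\mu_s}^2.$$

*Proof.* Assume $g\ne0$. The measure $g_u\mu_u$ is a Gaussian convolution of $g\mu_s$, so it is nonzero and solves the heat equation. Thus $\partial_ug_u=\frac12\Delta g_u-\nabla V_u\cdot\nabla g_u$. Integration by parts and (13) give

$$\frac d{du}\|g_u\|_{\mu_u}^2=-\|\nabla g_u\|_{\mu_u}^2,\qquad\frac d{du}\|\nabla g_u\|_{\mu_u}^2=-\|\mathcal L_ug_u\|_{\mu_u}^2-\int\nabla^2V_u[\nabla g_u,\nabla g_u]\,d\mu_u.$$

Let $Q(u)=\|\nabla g_u\|_{\mu_u}^2/\|g_u\|_{\mu_u}^2$. Since $\|\nabla g_u\|_{\mu_u}^2\le\|g_u\|_{\mu_u}\|\mathcal L_ug_u\|_{\mu_u}$, we obtain $Q'\le-\rho Q$. By (12) and $t_w^2\le1/w$, we have $Q(w)\le\gamma/w$ for $w\ge u$, where $\gamma=e^{2L}Q(u)/t_u^2$. Therefore

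$$\|g_w\|_{\mu_w}^2\ge\|g_u\|_{\mu_u}^2\,(w/u)^{-\gamma}.\tag{14}$$

We next bound the same quantity from above as $w\to\infty$. With $\eta=(w-s)^{-1/2}$,

$$\|g_w\|_{\mu_w}^2=\mathbb E\,\frac{J_g(Z)^2}{J_1(Z)},\qquad J_g(z)=\int g(y)\,e^{\eta z\cdot y-\eta^2|y|^2/2}\,d\mu_s(y).$$

The coefficient of $\eta^j$ in the exponential is a polynomial of degree $j$ in $y$. So the Taylor terms of $J_g$ through order $k$ vanish. Use $\eta|z||y|\le|z|^2/8+2\eta^2|y|^2$ in the remainder. For small $\eta$ this gives

$$|J_g(z)|\le\eta^{k+1}\operatorname{poly}(|z|)\,e^{|z|^2/8}.$$

Jensen's inequality gives $J_1(z)\ge e^{-c'(1+|z|)}$. The polynomial and $c'$ may depend on $g,P,s,D$, but not on $\eta$. Hence $\|g_w\|_{\mu_w}^2=O(w^{-k-1})$.

Comparison with (14) forces $\gamma\ge k+1$, so $Q(u)\ge ke^{-2L}t_u^2$ for every $u>s$. Now integrate $\frac d{du}\log\|g_u\|_{\mu_u}^2=-Q(u)$, using $\|g_u\|_{\mu_u}\le\|g\|_{\mu_s}$ as $u\downarrow s$. $\square$

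Let $\Psi_s$ be the flow of $\dot x=\frac12\nabla V_s(x)$ from time $s$ back to time $a$. For a unit vector $e$, put $f_s=\langle e,\Psi_s-\kappa_1\rangle$. Then

$$\partial_sf_s+\tfrac12\nabla V_s\cdot\nabla f_s=0,\qquad f_a(x)=\langle e,x-\kappa_1\rangle,\qquad\int f_s\,d\mu_s=0.\tag{15}$$

**Lemma 2 (Regularity of the Flow).** For $a\le s\le b+1$, we have $|\nabla f_s|\le e^L$, $\|f_s\|_{\mu_s}\le2e^L$, and $\|\mathcal L_sf_s\|_{\mu_s}\lesssim1$.

*Proof.* Along a trajectory, $\frac d{ds}\nabla f_s=-\frac12\nabla^2V_s\nabla f_s$. The first bound follows from (11) and (12). The second follows from (F1), since $f_s(Y_s)$ has the law of $\langle e,T(Z)-\kappa_1\rangle$.

For the third, put $\delta_0=a/(4L)$. By (11), $\nabla^2V_{s-\delta_0}\succeq-I/(2\delta_0)$. The law of $Y_{s-\delta_0}$ given $Y_s=x$ therefore has a potential with Hessian at least $I/(2\delta_0)$. Let $\xi$ have this law, shifted to have mean zero. By (F2), for a unit vector $u$ and a symmetric matrix $A$,

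$$\big|\mathbb E\langle u,\xi\rangle\langle\xi,A\xi\rangle\big|\le\sqrt{2\delta_0}\,\sqrt{2\delta_0\cdot4\,\mathbb E|A\xi|^2}\le2(2\delta_0)^{3/2}|A|.$$

Since $\nabla^3V_s(x)=-\delta_0^{-3}\mathbb E\xi^{\otimes3}$, we obtain $|\nabla^3V_s(x)[u]|\lesssim1$.

Along a trajectory, the Hessian $H=\nabla^2f_s$ starts at zero and satisfies

$$\dot H=-\tfrac12(\nabla^2V_s\,H+H\,\nabla^2V_s)-\tfrac12\nabla^3V_s[\nabla f_s].$$

Grönwall's inequality and (12) give $|H|\lesssim1$. Now apply (13) and the upper bound in (11). $\square$

Let $\Pi_k$ be the orthogonal projection in $L^2(\mu_s)$ onto polynomials of degree at most $k$.

**Lemma 3 (Approximation with Gradients).** For $a\le s\le b$ and $k\ge1$, the residual $r_s=f_s-\Pi_kf_s$ satisfies $\|r_s\|_{\mu_s}\lesssim k^{-1}$ and $\|\nabla r_s\|_{\mu_s}\lesssim k^{-1/2}$.

*Proof.* Apply Lemma 1 to $g=r_s$. For $s<u\le s+1$ it gives $\|g_u\|_{\mu_u}\le e^{-\omega k(u-s)}\|r_s\|_{\mu_s}$, where $\omega=\frac12e^{-2L}t_{b+1}^2$ satisfies $1/\omega\lesssim1$.

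By the heat equation and (15),

$$\frac d{du}\langle g_u,f_u\rangle_{\mu_u}=\tfrac12\langle g_u,\mathcal L_uf_u\rangle_{\mu_u}.$$

Also $\langle g_u,f_u\rangle_{\mu_u}=\mathbb E[r_s(Y_s)f_u(Y_u)]$ tends to $\|r_s\|_{\mu_s}^2$ as $u\downarrow s$. Integrating over $[s,s+1]$ and using Lemma 2 yields

$$\|r_s\|_{\mu_s}^2\lesssim\big(e^{-\omega k}+(\omega k)^{-1}\big)\|r_s\|_{\mu_s}.$$

This proves the first bound.

For a polynomial $q$ of degree at most $j$, a Hermite expansion conditional on $Y$ gives

$$\|\nabla q\|_{\mu_s}^2\le(j/s)\|q\|_{\mu_s}^2.\tag{16}$$

Thus $\|\nabla(\Pi_{2j}-\Pi_j)f_s\|_{\mu_s}\lesssim j^{-1/2}$. Sum over $j=k,2k,4k,\dots$. The sum of the gradients is $\nabla r_s$, because $\Pi_jf_s\to f_s$ in $L^2(\mu_s)$. $\square$

### B.3 A GALERKIN SCHEME FOR THE FLOW MAP

Define the Appell tensors $A_j^s$ and the Hermite tensors $H_j$ by

$$\frac{e^{\theta\cdot x}}{\mathbb Ee^{\theta\cdot Y_s}}=\sum_j\frac{\langle\theta^{\otimes j},A_j^s(x)\rangle}{j!},\qquad e^{\theta\cdot z-|\theta|^2/2}=\sum_j\frac{\langle\theta^{\otimes j},H_j(z)\rangle}{j!}.$$

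These identities imply

$$\partial_sA_j^s=-\tfrac12\Delta A_j^s,\qquad\mathbb EA_j^s(Y_s)=0\ \ (j\ge1),\qquad\mathbb EA_j^s(Y+\sqrt s\,z)=s^{j/2}H_j(z).\tag{17}$$

Let $\mathcal S$ be the Euclidean space of tuples $c=(c_1,\dots,c_k)$, where $c_j$ is a symmetric tensor of order $j$. The polynomials $q_c^s=\sum_j\langle c_j,A_j^s\rangle$ are exactly those of degree at most $k$ and $\mu_s$-mean zero. Define the Gram operator $G_s$ on $\mathcal S$ by the first identity below. The second follows from (17) and the heat equation.

$$\langle c,G_sc'\rangle=\langle q_c^s,q_{c'}^s\rangle_{\mu_s},\qquad\langle c,\dot G_sc'\rangle=\langle\nabla q_c^s,\nabla q_{c'}^s\rangle_{\mu_s}.$$

With the artificial viscosity $\nu=k^{-1/2}$, solve

$$\dot c(s)=-\frac{1+\nu}2\,G_s^{-1}\dot G_s\,c(s),\qquad c(a)=(e,0,\dots,0).\tag{18}$$

The solution is linear in $e$. Write $c_j(b)=E_je$, and put $T_k(z)=\sum_{j=1}^kb^{j/2}E_j^*H_j(z)$.

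**Lemma 4 (Galerkin Approximation).** There is $k\lesssim1$, depending only on $(L,\varepsilon)$, such that $\|T(Z)-\kappa_1-T_k(Z)\|_2\le\varepsilon\sqrt D/8$.

*Proof.* Let $\bar c(s)$ be the coefficients of $\Pi_kf_s$. For fixed $c'$, equations (15), (17) and (18) give

$$\frac d{ds}\langle c',G_s\bar c\rangle=\frac d{ds}\langle f_s,q_{c'}^s\rangle_{\mu_s}=\tfrac12\langle\nabla f_s,\nabla q_{c'}^s\rangle_{\mu_s},\qquad\frac d{ds}\langle c',G_sc\rangle=\tfrac{1-\nu}2\langle\nabla q_c^s,\nabla q_{c'}^s\rangle_{\mu_s}.$$

Put $\xi=\bar c-c$ and $w=q_\xi^s$, so that $q_c^s=f_s-r_s-w$. Then

$$\begin{aligned}\frac d{ds}\|w\|_{\mu_s}^2&=2\Big\langle\xi,\frac d{ds}(G_s\xi)\Big\rangle-\langle\xi,\dot G_s\xi\rangle\\&=\big\langle\nu\nabla f_s+(1-\nu)\nabla r_s,\nabla w\big\rangle_{\mu_s}-\nu\|\nabla w\|_{\mu_s}^2\\&\le\frac\nu2\|\nabla f_s\|_{\mu_s}^2+\frac1{2\nu}\|\nabla r_s\|_{\mu_s}^2\lesssim k^{-1/2}.\end{aligned}$$

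Since $w=0$ at $s=a$, we get $\|f_b-q_{c(b)}^b\|_{\mu_b}\lesssim k^{-1/4}$. Choose $k\lesssim1$ so that this is at most $\varepsilon/16$. Summing over an orthonormal basis of vectors $e$ gives

$$\Big\|\Psi_b(Y+\sqrt bZ)-\kappa_1-\sum_jE_j^*A_j^b(Y+\sqrt bZ)\Big\|_2\le\frac{\varepsilon\sqrt D}{16}.\tag{19}$$

The map $x\mapsto\Psi_b(x/t_b)$ is $2e^L$-Lipschitz. It sends $\Phi_{t_b}(Z)$ to $T(Z)$, and $X_{t_b}$ to $\Psi_b(Y+\sqrt bZ)$. Both arguments are within $t_b\|Y-Z\|_2$ of $Z$ in $L^2$, since $v(t,X_t)=\mathbb E[Y-Z\mid X_t]$. By (10), $\|Y-Z\|_2\le3e^L\sqrt D$. Hence

$$\|T(Z)-\Psi_b(Y+\sqrt bZ)\|_2\le12e^{2L}t_b\sqrt D\le\varepsilon\sqrt D/16.$$

Combine this with (19), take the conditional expectation given $Z$, and use (17). $\square$

## C PROOF OF PROPOSITION 1 (UNIVERSAL TREE EXPANSION)

Fix $k$ as in Lemma 4. We first express the maps $E_j$ through cumulants, and then convert the resulting expressions into trees.

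For $p,q\ge1$ with $p+q\le2k$, a *gate* $\kappa_{p\to q}$ is the tensor $\kappa_{p+q}$, viewed as a map $(\mathbb R^D)^{\otimes p}\to(\mathbb R^D)^{\otimes q}$. A *circuit* is a finite composition of permutations of tensor factors and of gates tensored with identities. A *circuit polynomial* is a real linear combination of circuits. These formal expressions make sense for every $D$ and $P$. The operator norm of a circuit is at most the product of the operator norms of its gates.

**Lemma 5 (Circuit Representation).** Every gate has operator norm at most $C$. For each $\eta>0$ there are circuit polynomials $F_1,\dots,F_k$, depending only on $(L,\varepsilon,\eta)$, such that $\|F_j-E_j\|_{\rm op}\le\eta$ for all $D$ and all $P\in\mathcal C_D(L,\varepsilon)$.

*Proof.* The blocks of $G_s$ are the tensors $\mathbb E[A_i^s(Y_s)\otimes A_j^s(Y_s)]$. Their generating function is

$$\frac{\mathbb Ee^{(\theta+\theta')\cdot Y_s}}{\mathbb Ee^{\theta\cdot Y_s}\,\mathbb Ee^{\theta'\cdot Y_s}}=\exp\Big(s\,\theta\cdot\theta'+\sum_{p,q\ge1}\frac{\langle\kappa_{p+q},\theta^{\otimes p}\otimes\theta'^{\otimes q}\rangle}{p!\,q!}\Big).$$

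So the $(i,j)$ block is a sum over the partitions of its $i+j$ indices in which every part contains both an input and an output index. Each part contributes its cumulant, with $\kappa_2+sI$ for pairs. The block is therefore a circuit polynomial whose coefficients are polynomials in $s$.

The measure $\mu_1$ has Poincaré constant at most $S$. Differentiating $\langle c_j,A_j^1\rangle$ gives $j$ times the contraction of $c_j$ with $A_{j-1}^1$. Induction on $j$ yields

$$\|\langle c_j,A_j^1\rangle\|_{\mu_1}\le j!\,S^{j/2}|c_j|.$$

Thus the blocks of $G_1$ have operator norm at most $C$. In the $(i,j)$ block, the partition with one part contributes $\kappa_{j\to i}$, plus $I$ if $i=j=1$. All other terms are tensor products of gates of lower order and identities, up to permutations. Induction on $i+j$ now bounds every gate by $C$. Consequently $G_s$, $\dot G_s$ and $\ddot G_s$ have operator norm at most $C$ on $[a,b]$.

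For a lower bound, note that $j!\,c_j=\mathbb E\nabla^jq_c^s(Y_s)$. By (16), $|c_j|\le(k/a)^{j/2}\|q_c^s\|_{\mu_s}$. Hence $C^{-1}I\preceq G_s\preceq CI$ on $\mathcal S$ for $s\in[a,b]$.

In (18), replace $G_s^{-1}$ by a partial sum of $C^{-1}\sum_{i\ge0}(I-G_s/C)^i$, and solve the equation by finitely many Euler steps. By the bounds just proved, the numbers of terms and steps needed for operator-norm error $\eta$ depend only on $(L,\varepsilon,\eta)$. Every block of the resulting operator is a circuit polynomial. $\square$

Now consider a circuit $F:\mathbb R^D\to(\mathbb R^D)^{\otimes j}$. Draw its gates as vertices and its tensor factors as directed wires. There is one input wire, and there are $j$ output wires. Modify the drawing as follows.

1. At each gate, keep one incoming wire and cut the others. The first gate has only the input wire coming in, so every cut wire joins two distinct gates.
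2. For each cut wire, draw a new standard Gaussian vector and attach it to both ends of the cut.
3. Attach $\zeta=Z+\mathrm iZ'$ to every output wire, where $Z'$ is another new standard Gaussian vector.

What remains is a tree rooted at the input wire. Contracting it gives a random vector $U_F\in\mathbb C^D$. By multilinearity, $\operatorname{Re}U_F$ is a tree polynomial.

For a symmetric tensor $\kappa$ of order at least two, put $\|\kappa\|_*=\max_{p,q\ge1}\|\kappa_{p\to q}\|_{\rm op}$, where $p+q$ is the order of $\kappa$. Note that $\|\kappa\|_*\le|\kappa|$.

**Lemma 6 (Dimension-Free Variance).** With arbitrary real symmetric tensors placed at the gates,

$$\mathbb E[U_F\mid Z]=F^*H_j(Z),\qquad\|U_F\|_2\le C_F\sqrt D\prod_{\text{gates }\kappa}\|\kappa\|_*.$$

The constant $C_F$ depends only on the shape of the circuit.

*Proof.* Averaging over the Gaussian on a cut wire restores that wire. Also $\mathbb E[\zeta^{\otimes j}\mid Z]=H_j(Z)$. This proves the first identity.

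The second claim is immediate if there are no gates. Otherwise, fix a unit vector $e$ and expand $\mathbb E|\langle e,U_F\rangle|^2$ by Wick's formula. There are two copies of the tree, with $\zeta$ on the first and $\bar\zeta$ on the second. Since $\mathbb E\zeta\zeta^\top=0$ and $\mathbb E\zeta\bar\zeta^\top=2I$, each output wire of the first copy is joined to one of the second. The four ends belonging to each cut wire are paired in one of three ways. The number of terms does not depend on $D$.

In any one term, order the vertices as follows: the first copy of $e$, the gates of the first copy in circuit order, the gates of the second copy in reverse order, and the second copy of $e$. No wire joins a gate to itself. We claim that every gate has a wire to an earlier vertex and a wire to a later one.

Consider a gate of the first copy. Its kept incoming wire leads to an earlier vertex. Take any of its outgoing wires. If that wire was not cut, it leads to a later gate of the first copy or to the second copy. If it was cut, this end is paired either with the other end of the same wire, which lies on a later gate, or with an end in the second copy. In every case it leads to a later vertex. The argument for the second copy is symmetric.

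Contracting in this order writes the term as $2^j\langle e,F'e\rangle$. Here $F'$ is a circuit that uses each original tensor twice, each time with at least one input and one output. The term is thus at most $2^j\prod\|\kappa\|_*^2$ in absolute value. Sum over the terms and over an orthonormal basis of vectors $e$. $\square$

**Proof of Proposition 1.** By Lemmas 4 and 5 and the bound $\|F^*H_j(Z)\|_2^2\le j!\,D\|F\|_{\rm op}^2$, we can choose circuit polynomials, depending only on $(L,\varepsilon)$, such that

$$U=\sum_jb^{j/2}F_j^*H_j(Z)\quad\text{satisfies}\quad\|U-(T(Z)-\kappa_1)\|_2\le\varepsilon\sqrt D/4.$$

Next we extract a factor of $\Sigma$. Let $J=\lceil2S/\varepsilon^2\rceil$, and define the polynomials $\chi(x)=(1-x/S)^J$ and $\pi(x)=(1-\chi(x))/x$. On $[0,S]$ we have $0\le\chi\le1$ and $x\chi(x)^2\le S/(2J)\le\varepsilon^2/4$. Since $T(Z)$ has covariance $\Sigma+\varepsilon^2I$,

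$$\|\chi(\Sigma)(T(Z)-\kappa_1)\|_2\le\sqrt{5/4}\;\varepsilon\sqrt D\le\tfrac98\varepsilon\sqrt D.$$

Therefore $W^\circ=\pi(\Sigma)U$ satisfies

$$\|\kappa_1+\Sigma W^\circ-T(Z)\|_2\le\tfrac{11}8\varepsilon\sqrt D.$$

Since $\Sigma$ is a gate, $W^\circ$ is a fixed linear combination of vectors $F^*H_j(Z)$ with $F$ a circuit. Replace each of them by the average of $J'$ copies of $\operatorname{Re}U_F$, all with the same $Z$ and with independent auxiliary Gaussians. Call the result $W$. It is a tree polynomial.

Lemmas 5 and 6 give $\|W\|_2\le C\sqrt D$ and $\|W-W^\circ\|_2\le C\sqrt{D/J'}$, with $C$ independent of $J'$. Choose $J'$, depending only on $(L,\varepsilon)$, so that $S\|W-W^\circ\|_2\le\varepsilon\sqrt D/8$. This proves (7).

For (8), let $\Delta_n=\max_{2\le j\le2k}|\widehat\kappa_j-\kappa_j|$, where $\widehat\kappa_j$ are the cumulants of $\mathbb P_n$. By (10) and the bound on the mean, the moment tensor of order $j$ has norm at most $CD^{j/2}$. By (F4), its empirical version differs from it by at most $C_pD^{j/2}/\sqrt n$ in $L^p$. A cumulant of order $j$ is a fixed linear combination of permuted tensor products of moments of total order $j$. Hence $\|\Delta_n\|_p\le C_pD^k/\sqrt n$.

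Condition on the training set, and replace the cumulants in $W$ one gate at a time. Lemma 6 and (F3) bound the conditional $L^p$ norm of $\widehat W-W$ by $C_p\sqrt D\,\Delta_n(1+\Delta_n)^C$. Averaging over the training set gives (8) for $n\ge D^{2k}$. $\square$

## D PROOF OF THEOREM 2 (GENERALIZATION BY DISCRETIZATION)

**Derivatives of the empirical denoiser.** For a law $Q$, let

$$R(Q)=\inf\Big\{R\ge1:\int e^{|y|^2/R^2}dQ\le2\Big\}.$$

By (10) and the bound on the mean, $R(P)\le C\sqrt D$. Put $\widehat R=R(\mathbb P_n)$. If $\widehat R>uR(P)$ with $u\ge1$, Jensen's inequality gives $\int e^{|y|^2/R(P)^2}d\mathbb P_n>2^{u^2}$. This event has probability at most $2^{1-u^2}$. Hence $\|\widehat R\|_p\le C_p\sqrt D$, uniformly in $n$.

Consider the tilt of $\mathbb P_n$ in (2), with $0\le\lambda\le1$. Use $\theta\cdot y\le|y|^2/(2\widehat R^2)+\widehat R^2|\theta|^2/2$ in the numerator, and Jensen's inequality in the denominator. The tilted mean of $e^{|y|^2/(2\widehat R^2)}$ is then at most $2e^{\widehat R^2(1+|\theta|)^2/2}$. So the tilted $L^p$ norm of $|y|$ is at most $C_p\widehat R^2(1+|\theta|)$. Derivatives of $\widehat M$ are joint cumulants of $y$ and $-|y|^2/2$ under this tilt. Therefore

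$$|\nabla_\theta^j\partial_\lambda^l\widehat M(\theta,\lambda)|\le C\big(\widehat R^2(1+|\theta|)\big)^{1+j+2l},\qquad j\le2k,\ l\le1.\tag{20}$$

**The solver.** Let $0<\delta\le1$. In $\widehat W$, replace each operation $\widehat\kappa_{j+1}[u_1,\dots,u_j]$ by

$$\delta^{-j}\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\widehat M\Big(\delta\sum_{i\in I}u_i,\ \delta\Big)=\int_{[0,1]^j}\nabla_\theta^j\widehat M\Big(\delta\sum_i\omega_iu_i,\ \delta\Big)[u_1,\dots,u_j]\,d\omega.$$

Call the result $\widetilde W$. By (6) and (20), one replacement has error at most $C\delta(1+\widehat R+\sum_i|u_i|)^C$. Induction through the fixed expression gives

$$|\widetilde W-\widehat W|\le C\delta\Big(1+\widehat R+\sum_l|Z_l|\Big)^C.$$

With (8), we obtain

$$\|\widetilde W-W\|_p\le C_p\big(\delta D^{C}+D^{k+1/2}/\sqrt n\big).\tag{21}$$

Our final choices of $\delta$ and $n$ will make the parenthesis at most one.

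Let $\ell\ge1$ bound the degree of $W$ in the Gaussian variables, and let $\|W\|_2\le C_1\sqrt D$ with $C_1\ge1$. For a constant $A\ge3$ to be chosen, put

$$p_0=A\log(2D),\qquad h^{-1}=3C_1\,p_0^{\ell/2}\sqrt D.$$

The output is (9).

Each value $\widehat M(\theta,\delta)$ equals $m_{\rm EVF}(t_*,x)$, where $t_*/(1-t_*)=\sqrt\delta$ and $x=(1-t_*)^2\theta/t_*$. Each query is a fixed linear combination of Gaussian vectors and earlier values. So this is a linear solver, and its numbers of evaluations and of Gaussian vectors depend only on $(L,\varepsilon)$. Its gain is at most $2/h$.

**Removing the inner errors.** The constants in the next three bounds, (22)–(24), do not depend on $A$. Define

$$\bar Y=\widehat M(0,0)+h^{-1}\big(\widehat M(hW,0)-\widehat M(0,0)\big).$$

By (F3) and (21), $\Xi=\widehat R^2(1+h|W|+h|\widetilde W|)$ satisfies $\|\Xi\|_p\le C_pD$. By (20),

$$|\widehat Y-\bar Y|\le C\Xi^2|\widetilde W-W|+C\Xi^3\delta/h.$$

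Hölder's inequality gives

$$\|\widehat Y-\bar Y\|_2\le C\delta D^{C}/h+CD^{k+5/2}/\sqrt n.\tag{22}$$

**The last step.** We need two estimates at a deterministic $\theta$ with $|\theta|\le1$. For the first, write

$$\widehat M(\theta,0)-M(\theta,0)=\frac{n^{-1}\sum_i(y_i-M(\theta,0))\,e^{\theta\cdot(y_i-\kappa_1)}}{n^{-1}\sum_ie^{\theta\cdot(y_i-\kappa_1)}}.$$

The numerator is centered, and by (10) and (F4) its $L^4$ norm is at most $C\sqrt{D/n}$. The reciprocal of the denominator is at most $n^{-1}\sum_ie^{-\theta\cdot(y_i-\kappa_1)}$, whose $L^4$ norm is at most $C$. Thus

$$\|\widehat M(\theta,0)-M(\theta,0)\|_2\le C\sqrt{D/n}.$$

For the second, the tilt of $P$ by $\theta$ has density at most $e^{\theta\cdot(y-\kappa_1)}$ with respect to $P$. By (10) and Hölder's inequality, its third cumulant is at most $C$ in any three unit directions. Taylor's theorem gives

$$|M(\theta,0)-\kappa_1-\Sigma\theta|\le C|\theta|^2.$$

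The vector $W$ is independent of the training set. So both estimates apply at $\theta=hW$ on the event $\Omega=\{h|W|\le1\}$, and the first also applies at $\theta=0$. Using $\|W\|_4^2\le CD$, we get

$$\|(\bar Y-\kappa_1-\Sigma W)\mathbf 1_\Omega\|_2\le Ch^{-1}\sqrt{D/n}+C\sqrt{D/p_0}.\tag{23}$$

By (F3) and Markov's inequality, $\Pr(\Omega^c)\le e^{-p_0}$. By (20), $\|\bar Y-\kappa_1-\Sigma W\|_4\le CD/h$. Hence

$$\|(\bar Y-\kappa_1-\Sigma W)\mathbf 1_{\Omega^c}\|_2\le CD^{3/2}p_0^{\ell/2}e^{-p_0/4}\le CD^{3/2}(2D)^{-A/8}.\tag{24}$$

**Choice of constants.** The right sides of (22)–(24) contain five terms. We make each at most $\varepsilon\sqrt D/10$, for all $D\ge1$, by the following choices in order.

1. Take $A$ large. This controls (24) and the second term of (23).
2. Take $\delta=(2D)^{-C_2}$ with $C_2$ large. This controls the first term of (22).
3. Require $n\ge C_3D^{2k+4}$ with $C_3$ large. This controls the remaining two terms.

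All three constants depend only on $(L,\varepsilon)$. Together with (7), the five bounds prove (5) with $K=2k+4$. After enlarging $C_0$ and $C$, we have $K\le(e^L/\varepsilon)^{C_0}$, all coefficients are at most $(2D)^C$, and the gain is at most $C\sqrt D\,(1+\log D)^C$.

For the population field, repeat the argument with $P$ in place of $\mathbb P_n$. The terms involving $n$ vanish, and the others are unchanged. $\square$

## E PROOFS OF THE COROLLARIES

**Corollary 1.** Let $\mathcal K(x,\cdot)$ be the conditional law of $Y$ given $Y+\varepsilon Z=x$. Draw $Y'$ from $\mathcal K(T(Z),\cdot)$ using new randomness. Then $Y'\sim P$ is independent of the training set, and $\|T(Z)-Y'\|_2=\varepsilon\sqrt D$. By (5), $\|\widehat Y-Y'\|_2\le3\varepsilon\sqrt D$.

Given the training set, $(\widehat Y,Y')$ is a coupling of $\widehat P$ and $P$, which gives the Wasserstein bound. The novelty bound holds because the distance to a set is 1-Lipschitz. $\square$

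**Corollary 2.** The upper bound follows from Theorem 2 and Corollary 1. For the lower bound, let $P$ be the standard Gaussian on a subspace of dimension $\lfloor D/2\rfloor\ge D/3$. By Section 2.3, $P\in\mathcal C_D(L,\varepsilon)$. For a solver of gain $B$ with the required accuracy, Theorem 1 gives

$$B\sqrt{2\log(2n)}\ge\sqrt{D/3}-6\varepsilon\sqrt D\ge\sqrt D/4.\qquad\square$$
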